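# The Loss of Acyclic Join Dependencies on Random Relations: Tight Bounds at Every Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss of an acyclic schema on a relation can be measured by the relative number $\rho$ of spurious tuples, or by Lee's entropic measure $\mathcal J$. Kenig and Weinberger showed that the gap $\log(1+\rho)-\mathcal J$ is nonnegative, and bounded it for a multivalued dependency on a sufficiently dense random relation. We determine the order of this gap in the same model, for every acyclic schema with $m\ge2$ bags and with no density assumption. Suppose that every attribute has at least two possible values, and that $N\ge3$ of the $D$ possible tuples are chosen uniformly. Up to factors depending only on $m$, the expected gap is
$$\Big(1-\frac ND\Big)\max_X\min\Big\{\frac N{d_X},\frac{d_X}N\Big\},$$
where $X$ ranges over the bags and nonempty separators, and $d_X$ is the domain size of $X$. We also prove upper and lower confidence bounds. In the range covered previously, the deviation term is replaced by less than its square.

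## 1 Introduction

A schema discovered from data rarely fits the data exactly. When a relation is stored as its projections on the bags of such a schema, joining the projections returns some tuples that were never in the relation. Their number, divided by the size of the relation, is the *loss* $\rho$. The discovery algorithm of Kenig et al. [9] scores acyclic schemas by a different quantity, the $\mathcal J$-measure of Lee [11]. It is therefore important to know how well $\mathcal J$ predicts $\rho$.

Kenig and Weinberger [10] proved that the *gap*
$$\Gamma=\log(1+\rho)-\mathcal J$$
is always nonnegative. Their main theorem [10, Thm. 5.1] bounds it from above for a multivalued dependency (MVD) $C\twoheadrightarrow A|B$ on a uniformly random relation with $N$ tuples. Let the domain sizes be $d_A\ge d_B$ and $d_C$, and put $\bar d=\max\{d_A,d_C\}$. If $N\ge256\,d_A\bar d\log(384\bar d/\delta)$, then with probability at least $1-\delta$,
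$$\Gamma\le\epsilon^*=60\sqrt{\frac{d_A\bar d\,\log^3(6Nd_C/\delta)}N}.\tag{1}$$
We know of no later improvement.

Under this assumption on $N$, the join is typically the entire product of the domains, and the question becomes one of entropy estimation. That subject is well developed, from the bias computations of Miller [12] and Paninski [13] to the concentration bound of Agrawal [2]. The situation changes once some bag has more possible values than the relation has tuples. The size of the join is then itself a nontrivial random quantity. Atserias, Grohe and Marx [3] analyze joins of independent random tables, but here the tables are projections of one relation and are strongly dependent.

We treat all of these regimes together. For uniformly random relations with $N\ge3$ tuples and domains of size at least two, our contributions are as follows.

1. We determine $\mathbb E\Gamma$ for every acyclic schema, up to factors depending only on the number of bags, and give confidence bounds in both directions (Theorem 4.2).
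2. For a fixed number of bags, we obtain a necessary and sufficient condition for the gap to vanish. At any fixed confidence level, $e^{\mathcal J}$ approximates $1+\rho$ within a constant factor at every density (Corollary 4.3).
3. We replace $\epsilon^*$ in (1) by an explicit term that is at most $(\epsilon^*/60)^2$, and find the leading constant of $\mathbb E\Gamma$ when $N$ is much larger than the domain of every bag (Section 5).

## 2 Background

Logarithms are natural. Constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on the number of bags $m$.

### 2.1 Data Dependencies

Let $\Omega$ be a finite set of attributes, where attribute $j$ has a domain of size $d_j\ge2$. Put $d_X=\prod_{j\in X}d_j$ and $D=d_\Omega$.

An *acyclic schema* consists of $m\ge2$ *bags* $\Omega_1,\dots,\Omega_m$ that cover $\Omega$, none contained in another. They are the nodes of a *join tree*, in which the bags containing any one attribute form a subtree. We number parents before children. For $i\ge2$, the *separator* $\Delta_i$ is the intersection of $\Omega_i$ with its parent, and it equals $\Omega_i\cap\bigcup_{l<i}\Omega_l$. A separator may be empty, and it never contains a bag. The MVD $C\twoheadrightarrow A|B$ has bags $AC,BC$ and separator $C$.

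Let $\mathcal L$ be the list of all bags and separators, with multiplicity. It has $q=2m-1$ entries, and each satisfies $d_X\le D/2$.

For a relation $R$ with $N$ tuples, let $\hat R$ be the join of the projections $R[\Omega_i]$, so that $1+\rho=|\hat R|/N$. The *degree* $n_X(x)$ is the number of tuples of $R$ that agree with $x$ on $X$.

### 2.2 Information Theory

Let $H(X)$ be the entropy of the $X$-part of a uniform tuple of $R$. Lee's measure is
$$\mathcal J=\sum_{i=1}^mH(\Omega_i)-\sum_{i=2}^mH(\Delta_i)-\log N.$$
Draw the root bag from its empirical distribution, and then each further bag from its empirical distribution given its separator. The resulting tuple has the classical junction tree distribution
$$Q(x)=\frac1N\,\frac{\prod_{i=1}^mn_{\Omega_i}(x)}{\prod_{i=2}^mn_{\Delta_i}(x)},\qquad x\in\hat R.\tag{2}$$
Its support is $\hat R$, and its marginal on each bag is the empirical one. Under $Q$, the two sides of a tree edge are independent given the separator (see [10, Sec. 3] and [14, Prop. 3.5]). Consequently, if $U$ is uniform on $\hat R$, then
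$$\Gamma=\log|\hat R|-\sum_{i=1}^mH(\Omega_i)+\sum_{i=2}^mH(\Delta_i)=D_{KL}(Q\|U)\ge0.\tag{3}$$
We write $\bar\Gamma=\min\{\Gamma,1\}$.

## 3 Bounding the Gap with Degrees

This section concerns an arbitrary nonempty relation. For $X\subseteq\Omega$, let
$$\lambda_X=N/d_X,\qquad\mu_X=\max\{1,\lambda_X\}.$$
We call $X$ *dense* if $\lambda_X\ge1$, and *sparse* otherwise. With $\Phi(u)=e^u+e^{-u}-2$, define
$$V_b(X)=\frac1N\sum_{t\in R}\Phi\Big(b\log\frac{n_X(t)}{\mu_X}\Big).$$
This measures how far the degrees on $X$ are from $\mu_X$. Note that $V_b(\emptyset)=0$.

Moments of degree sequences are an established means of bounding join sizes [1]. The next lemma uses them to bound the gap itself, and also gives an inequality in the opposite direction.

**Lemma 3.1.** *Let $\chi^2=\sum_{x\in\hat R}(U(x)-Q(x))^2/Q(x)$. Then*
$$\Gamma\le\sum_{X\in\mathcal L}V_q(X),\qquad\chi^2\le\sum_{X\in\mathcal L}V_{4q}(X),\tag{4}$$
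$$\bar\Gamma\ge\frac1{24}\sum_{x,x'\in\hat R}Q(x)Q(x')\min\Big\{1,\log^2\frac{Q(x)}{Q(x')}\Big\}.\tag{5}$$

*Proof.* Expectations in this proof are over $x\sim Q$. Let
$$Z=\sum_{i=2}^m\log\frac{n_{\Delta_i}(x)}{\mu_{\Delta_i}}-\sum_{i=1}^m\log\frac{n_{\Omega_i}(x)}{\mu_{\Omega_i}},$$
and let $Z'$ be an independent copy. By (2), $U/Q=e^Z/\mathbb Ee^Z$, so $\Gamma=\log\mathbb Ee^Z-\mathbb EZ$.

The function $\Phi$ is even and convex, and $Q$ has the empirical marginal on each $X\in\mathcal L$. Hence $\mathbb E\Phi(aZ)\le q^{-1}\sum_XV_{aq}(X)$ for $a>0$. Now (4) follows from
$$\Gamma\le\mathbb E(e^Z-1-Z)\le\mathbb E\Phi(Z)$$
and, by Jensen's inequality,
$$\chi^2\le\mathbb Ee^{2(Z-\mathbb EZ)}-1\le\mathbb Ee^{2(Z-Z')}-1=\tfrac12\mathbb E\Phi(2Z-2Z')\le\tfrac12\mathbb E\Phi(4Z).$$

The sum in (5) equals $\mathbb E\min\{1,(Z-Z')^2\}$, which is at most $1$. Since $\min\{1,u^2\}\le3(e^u-1-u)$, it is also at most
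$$4\,\mathbb E\min\{1,(Z-\mathbb EZ)^2\}\le12(e^\Gamma-1).$$
The right side is at most $24\Gamma$ when $\Gamma\le1$. ∎

## 4 Spurious Tuples: Matching Bounds at Every Density

**Definition 4.1** (Random relation model [10]). The relation $R$ is uniform among the $N$-element subsets of the $D$ possible tuples.

We use this model from now on. Set
$$p=\frac ND,\qquad\theta_X=\frac{\lambda_X}{\mu_X^2}=\min\Big\{\frac N{d_X},\frac{d_X}N\Big\},\qquad\theta=\max_{\emptyset\ne X\in\mathcal L}\theta_X,\qquad\gamma=(1-p)\theta.$$
If $N\le2$ or $N=D$, then $Q$ is uniform and $\Gamma=0$. We therefore assume $3\le N<D$.

**Theorem 4.2** (The gap of a random relation). *For every $m\ge2$ there are constants $c_m,C_m>0$ such that the following hold for every acyclic schema with $m$ bags, all domain sizes $d_j\ge2$, and all $3\le N<D$.*

*(a) The expected gap satisfies $c_m\gamma\le\mathbb E\Gamma\le C_m\gamma$.*

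*(b) For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\log(1+\rho)\le\mathcal J+C_m\Big(\gamma+\frac{\log^{2m}(e/\delta)}N\Big).$$

*(c) With probability at least $1-C_m/(N\gamma)$,*
$$\log(1+\rho)\ge\mathcal J+c_m\gamma.$$

In particular, if $m$ is fixed and $N\gamma\to\infty$, then $\Gamma\asymp\gamma$ with probability tending to one.

**Corollary 4.3.** *Fix $m$. Along any sequence of instances as in Theorem 4.2, $\Gamma\to0$ in probability if and only if $\gamma\to0$. Moreover, for each $\delta\in(0,1)$ there is a constant $a=a(m,\delta)$ such that, in every instance, $e^{\mathcal J}\le1+\rho\le ae^{\mathcal J}$ with probability at least $1-\delta$.*

Thus the two measures of loss can stay apart only when $N$ is comparable to the domain size of a bag or separator. For example, take an MVD with $d_A=d_B=d_C=d\to\infty$ and $N=\lfloor d^\alpha\rfloor$, where $0<\alpha<3$. With probability tending to one,
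$$\Gamma\asymp d^{-|\alpha-1|}+d^{-|\alpha-2|}.$$
The gap vanishes for every $\alpha$ except $1$ and $2$. In comparison, (1) applies only for $\alpha>2$, where it gives $d^{-(\alpha-2)/2}$ up to logarithmic factors.

**Example 4.4** (Larger schemas do not reduce to their MVDs). To pass from MVDs to general schemas, Proposition 5.1 in the arXiv version of [10] asserts that $1+\rho$ is at most the product of the corresponding quantities for the MVDs of the tree edges. This inequality can fail. Take the bags $CA_1,CA_2,CA_3$ and, with $C$ listed first,
$$R=\{(1,1,1,1),\ (2,1,1,1),\ (2,2,2,2)\}.$$
The full join has $9$ tuples, and the join for each of the two MVDs has $5$. But $9/3>(5/3)^2$. Our proofs therefore work with the whole join tree.

### 4.1 Proof of Theorem 4.2

The proof has three ingredients, established in Appendices A–C. The first bounds the right sides of (4), one attribute set at a time.

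**Proposition 4.5** (Degree moments). *For $X\in\mathcal L$ and integers $1\le b\le4q$ and $k\ge1$,*
$$\big(\mathbb EV_b(X)^k\big)^{1/k}\lesssim\gamma+\frac{(k-1)k^b}N.$$

The second shows that the degree fluctuations in the numerator and denominator of (2) cannot cancel. We fix two tuples $x,x'$ and force them into the join by planting a few witnesses. We then switch other tuples between the $X$-values of $x$ and $x'$. For a suitable $X$, this moves $Q(x)/Q(x')$ monotonically, and (5) applies.

**Proposition 4.6** (Lower bound on the mean). $\mathbb E\bar\Gamma\gtrsim\gamma$.

The third follows by showing that deleting a random tuple changes each term of (3) by an almost deterministic amount.

**Proposition 4.7** (Concentration). *If $N\gamma\ge4m$, then $\operatorname{Var}\bar\Gamma\lesssim\gamma/N$.*

*Proof of Theorem 4.2 and Corollary 4.3.* By (4) and Proposition 4.5,
$$\|\Gamma\|_k\lesssim\gamma+(k-1)k^{2m-1}/N.$$
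The case $k=1$ and Proposition 4.6 give (a). For (b), use $\Pr[\Gamma>e\|\Gamma\|_k]\le e^{-k}$ with $k=\lceil\log(1/\delta)\rceil$.

Taking $C_m\ge4m$ makes (c) trivial when $N\gamma<4m$. Otherwise, Chebyshev's inequality and Propositions 4.6 and 4.7 give $\Pr[\bar\Gamma<\frac12\mathbb E\bar\Gamma]\lesssim1/(N\gamma)$, which proves (c).

Finally, $\Gamma\to0$ in probability exactly when $\mathbb E\bar\Gamma\to0$, and $\mathbb E\bar\Gamma\asymp\gamma$. The last claim of the corollary follows from (3), part (b) and $\gamma\le1$. ∎

## 5 Spurious Tuples: Explicit Constants for Dense Relations

For a numerical comparison with (1), put $\Delta_1=\emptyset$ and
$$\kappa=\sum_{i=1}^m(d_{\Omega_i}-d_{\Delta_i}).$$
Part (a) below is an application of Agrawal's inequality [2], and part (b) adapts the bias expansion of [12]. The proof is in Appendix D.

**Proposition 5.1.** *In the setting of Theorem 4.2:*

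*(a) With probability at least $1-\delta$, we have $\Gamma\le2(\kappa+\log(1/\delta))/N$.*

*(b) If every bag is dense, so that $\theta=\max_id_{\Omega_i}/N$, then*
$$\mathbb E\Gamma=\frac{\kappa}{2N}\cdot\frac{D-N}{D-1}\cdot\big(1+O(\sqrt\theta)\big).$$

For an MVD with $d_A\ge d_B$, we have $\kappa=d_C(d_A+d_B-1)-1\le2d_A\bar d$. Let $\ell=\log(6Nd_C/\delta)$, which exceeds $\sqrt6$. The bound in (a) is then at most
$$6d_A\bar d\,\ell/N\le(\epsilon^*/60)^2.$$
Under the assumption on $N$ preceding (1), it is also less than $1$, and hence less than $\epsilon^*/60$.

## 6 Conclusion

For uniformly random relations and a fixed number of bags, the parameter $\gamma$ determines how accurately $\mathcal J$ predicts the loss, from very sparse relations to almost complete ones. We have not optimized the dependence of the constants on $m$, or the power of the logarithm in Theorem 4.2(b). Lemma 3.1 holds for every relation, so it may also be useful for skewed models of data.

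# APPENDIX

## A Proof of Proposition 4.5

We may assume $X\ne\emptyset$. Write $\lambda,\mu$ for $\lambda_X,\mu_X$, and let $n_y$ be the number of tuples of $R$ with $X$-value $y$. Then
$$NV_b(X)=\sum_y\psi(n_y),\qquad\psi(n)=n\,\Phi\big(b\log(n/\mu)\big),\qquad\psi(0)=0.$$
Define
$$\xi(n)=\begin{cases}n\,\mathbf 1\{n\ge2\},&\lambda<1,\\ \min\{(n-\lambda)^2/\lambda,\ |n-\lambda|\},&\lambda\ge1.\end{cases}$$
In this appendix, $C$ denotes a constant that depends only on $m$ and may change between occurrences. We first show that, for every $y$ and every integer $r\ge1$,
$$\psi\lesssim\xi+\xi^{b+1},\qquad d_X\,\mathbb E\,\xi(n_y)^r\le N\gamma\,(Cr)^r.\tag{6}$$

*Sparse case.* Here $\mu=1$ and $\psi\le\xi^{b+1}$. Also $\Pr[n_y=l]\le\mathbb E\binom{n_y}l\le\lambda^l/l!$. Since $l^r\le r!\,e^l$, we get $\mathbb E\xi^r\le e^e\lambda^2r!$. Finally, $p<d_X/D\le\frac12$, so $d_X\lambda^2=N\theta_X\le2N\gamma$.

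*Dense case.* If $|n-\lambda|\le\lambda/2$, Taylor's theorem gives $\psi(n)\lesssim(n-\lambda)^2/\lambda=\xi(n)$. Otherwise $\max\{n,\lambda\}\le3|n-\lambda|\le6\xi(n)$, and $\psi(n)\le\max\{n,\lambda\}^{b+1}$. This proves the first part of (6).

The count $n_y$ is distributed as the sum of $D/d_X$ draws without replacement from $D$ bits, $N$ of which are ones. Lemma E.1 and the inequality $e^u\le1+u+u^2$ for $|u|\le1$ give
$$\mathbb Ee^{\pm s(n_y-\lambda)}\le e^{(1-p)\lambda s^2}\le1+(1-p)e^{\lambda s^2},\qquad0<s\le1.$$
Since $|u|^r\le r!\,\Phi(u)$ for integers $r\ge2$, it follows that
$$\mathbb E|n_y-\lambda|^r\le2(1-p)\,r!\,s^{-r}e^{\lambda s^2},\qquad r\ge2.\tag{7}$$
If $r\le\lambda$, apply (7) with exponent $2r$ and $s^2=r/\lambda$, and use $\xi\le(n-\lambda)^2/\lambda$. If $r>\lambda$, apply it with exponent $r$ and $s=1$, and use $\xi\le|n-\lambda|$. Both cases give $\mathbb E\xi^r\le2(1-p)(4er)^r$. As $d_X(1-p)\le N\gamma$, this proves (6).

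*Summing over $y$.* Split $\xi+\xi^{b+1}$ into its products with $\mathbf 1\{n\ge\mu\}$ and $\mathbf 1\{n<\mu\}$. Each part is nonnegative and monotone in $n$. Let $g$ be either part. For $1\le j\le k$, (6) gives
$$d_X\,\mathbb Eg(n_y)^j\le N\gamma\,C^j(j!)^{b+1}\le a\,(j-1)!\,\beta^{j-1},$$
where $a=CN\gamma$ and $\beta=2Ck^b$. The last step uses $j\le2^{j-1}$ and $j!\le k^{j-1}$.

Expand the $k$th power of the sum, and group the terms by the partition $\mathcal P$ of $\{1,\dots,k\}$ into equal indices. By Lemma E.2,
$$\mathbb E\Big(\sum_yg(n_y)\Big)^k\le\sum_{\mathcal P}\prod_{I\in\mathcal P}a\,(|I|-1)!\,\beta^{|I|-1}=\prod_{i=0}^{k-1}(a+i\beta).$$
The equality is the enumeration of permutations by their number of cycles. Hence $\|\sum_yg(n_y)\|_k\le a+(k-1)\beta$. Adding the two parts and dividing by $N$ completes the proof. ∎

## B Proof of Proposition 4.6

Merge attributes that belong to exactly the same bags. This changes neither $\Gamma$ nor $\gamma$, and it ensures $|\Omega|\le2^m$. Let $\Lambda\ge16(m+1)$ be a constant depending only on $m$, to be fixed in Step 4, and put $M=4m\Lambda^2$.

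**Step 1: The set $X$.** We choose a nonempty $X\in\mathcal L$ with $\theta_X\ge\theta/M^2$ such that either

- (i) $X$ is a separator, or
- (ii) $X$ is a bag, and $\mu_\Delta\ge M\mu_X$ for every nonempty separator $\Delta\subseteq X$.

To do so, let $X_0$ attain $\theta$. If it satisfies (i) or (ii), take $X=X_0$. Otherwise some nonempty separator $\Delta\subseteq X_0$ has $\mu_\Delta<M\mu_{X_0}$. Since $\lambda_\Delta\ge\lambda_{X_0}$, we have $\theta_\Delta=\lambda_\Delta/\mu_\Delta^2\ge\theta/M^2$, and we take $X=\Delta$.

Call a pair $(x,x')$ of possible tuples *admissible* if its members agree on exactly those attributes $j\notin X$ with $d_j=2$. There are at least $2^{-|\Omega|}D^2$ admissible pairs. By (5), it suffices to prove for each of them that
$$\mathbb E\Big[Q(x)Q(x')\min\Big\{1,\log^2\frac{Q(x)}{Q(x')}\Big\}\Big]\gtrsim\frac{(1-p)\theta_X}{D^2},\tag{8}$$
where the integrand is zero unless $x,x'\in\hat R$. Fix such a pair. Below, $z$ ranges over $\{x,x'\}$.

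**Step 2: The switches.** Among the $D/d_X\ge2$ tuples that agree with $x$ on $X$, a fraction of at least $3^{-|\Omega|}$ differ from both $x$ and $x'$ on every attribute outside $X$. Choose a set $S$ of such tuples with
$$3^{-|\Omega|}D/d_X\le|S|\le D/(2d_X).$$
For $t\in S$, let $t'$ be $t$ with its $X$-part replaced by that of $x'$. Let $S^*$ be the union of the disjoint pairs $\{t,t'\}$.

For nonempty $Y$, the tuple $t$ agrees with $x$ on $Y$ exactly when $Y\subseteq X$, and it never agrees with $x'$ on $Y$. The symmetric statement holds for $t'$. Therefore the set
$$F_Y(z)=\{v\notin S^*:v[Y]=z[Y]\}$$
has size between $D/(2d_Y)$ and $D/d_Y$.

Let $\mathcal F$ record $R\setminus S^*$ and all the numbers $|R\cap\{t,t'\}|$. Let $k$ be the number of pairs with exactly one member in $R$, and let $h$ be the number of these whose member in $R$ is $t$. Given $\mathcal F$, the variable $h$ is $\mathrm{Binomial}(k,\frac12)$.

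**Step 3: The witnesses.** Call $Y$ *heavy* if $\lambda_Y>\Lambda$, and *light* otherwise. Supersets of light sets are light. Delete the tree edges whose separators are heavy. Every heavy bag becomes an isolated node, and the other components consist of light bags.

For each of these other components, take the union of its bags. Let $\mathcal W$ be the list of these unions, and put $\pi=\prod_{W\in\mathcal W}\lambda_W$. Every light member of $\mathcal L$ is contained in some $W\in\mathcal W$.

There is one more component than there are deleted edges. Likewise, each attribute occurs in one more component than deleted separators. Hence
$$\pi\prod_{\Omega_i\text{ heavy}}\lambda_{\Omega_i}\Big/\prod_{i\ge2:\ \Delta_i\text{ heavy}}\lambda_{\Delta_i}=\frac ND.\tag{9}$$
The number of ways to choose witnesses in $R$ for both tuples is
$$T=\prod_{W\in\mathcal W}|R\cap F_W(x)|\cdot|R\cap F_W(x')|.$$

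**Step 4: A good event.** Let $G$ be the event that $|R\cap S^*|\le\Lambda\mu_X$ and that, for both $z$ and all nonempty $Y\in\mathcal L$,
$$|R\cap F_Y(z)|\le\Lambda\mu_Y,\qquad\text{and}\qquad|R\cap F_Y(z)|\ge\lambda_Y/8\ \text{ if $Y$ is heavy}.$$
The event $G^*=G\cap\{T\ge1\}$ is determined by $\mathcal F$. We claim that
$$\mathbb E[k\mathbf 1_{G^*}]\gtrsim(1-p)\lambda_X\pi^2.\tag{10}$$

Put $j_0=2|\mathcal W|+1\le2m+1$. We have $j_0\le N$. This is clear if $N>\Lambda$; otherwise every set is light, so $j_0=3$. Let $\mathcal E$ be any event that requires $j\le j_0$ specified distinct tuples to be in $R$, and one other specified tuple to be outside $R$. In terms of falling factorials,
$$\Pr[\mathcal E]=\frac{(N)_j(D-N)}{(D)_{j+1}}\ge(1-p)(p/e)^{j_0},$$
because $(N)_j\ge(N/e)^j$.

Given $\mathcal E$, the count $|R\cap F|$ for a fixed set $F$ is a constant in $[0,j]$ plus a hypergeometric variable of mean at most $|F|N/(D-1)\le2p|F|$. By Markov's inequality, each upper bound in $G$ fails with conditional probability at most $(2m+3)/\Lambda$.

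If $F=F_Y(z)$ with $Y$ heavy, then $|F|>\Lambda/2$ and $N>\Lambda$. The hypergeometric mean is then at least
$$(|F|-2m-2)(N-2m-1)/D\ge p|F|/2\ge\lambda_Y/4.$$
The variance is at most the mean. By Chebyshev's inequality, each lower bound in $G$ fails with conditional probability at most $16/\Lambda$.

The event $G$ has at most $8m$ conditions. We can therefore fix $\Lambda=\Lambda(m)$ so that $\Pr[G\mid\mathcal E]\ge\frac12$ for every such $\mathcal E$. This choice does not depend on $X$.

Now use $k\ge\sum_{t\in S}\mathbf 1\{t\in R,\ t'\notin R\}$ and expand $T$ as a sum over the choices of witnesses. This bounds $kT$ from below by a sum of at least $|S|\prod_W(D/(2d_W))^2$ indicators of events of the form $\mathcal E$. Coinciding witnesses only decrease $j$. Thus
$$\mathbb E[kT\mathbf 1_G]\gtrsim(1-p)\,p|S|\prod_W(pD/d_W)^2\gtrsim(1-p)\lambda_X\pi^2.$$
Each $W$ contains a light bag, so on $G$ each factor of $T$ is at most $\Lambda^2$. Hence $T\mathbf 1_G\le\Lambda^{4m}\mathbf 1_{G^*}$, and (10) follows.

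**Step 5: Varying $h$.** Condition on an outcome of $\mathcal F$ in $G^*$. For every $h\in\{0,\dots,k\}$ and every $Y\in\mathcal L$,
$$\mu_Y/\Lambda\le n_Y(z)\le2\Lambda\mu_Y.\tag{11}$$
This is trivial for empty $Y$. Otherwise, the lower bound comes from $G$ if $Y$ is heavy, and from $T\ge1$ if $Y$ is light. For the upper bound, $S^*$ contributes only when $Y\subseteq X$, and then $\mu_X\le\mu_Y$.

In particular $x,x'\in\hat R$. Equations (2), (9) and (11) give
$$Q(x)Q(x')\gtrsim(D\pi)^{-2}.\tag{12}$$

Write $f(h)=\log(Q(x)/Q(x'))$. Increasing $h$ by one raises $n_Y(x)$ by one and lowers $n_Y(x')$ by one for each nonempty $Y\subseteq X$. No other degree of $x$ or $x'$ changes. By (11), for each such $Y\in\mathcal L$ the increase in $\log(n_Y(x)/n_Y(x'))$ lies between $1/(\Lambda\mu_Y)$ and $2\Lambda/\mu_Y$.

In case (i), only separators are affected, so $f$ decreases by at least $1/(\Lambda\mu_X)$. In case (ii), $f$ increases by at least
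$$\frac1{\Lambda\mu_X}-\frac{2m\Lambda}{M\mu_X}=\frac1{2\Lambda\mu_X}.$$
In both cases $|f(h)-f(h')|\ge|h-h'|/(2\Lambda\mu_X)$. The right side is at most $1$, since $k\le\Lambda\mu_X$. Taking $h'$ to be a conditionally independent copy of $h$, we obtain
$$4\,\mathbb E\big[\min\{1,f(h)^2\}\mid\mathcal F\big]\ge\mathbb E\big[\min\{1,(f(h)-f(h'))^2\}\mid\mathcal F\big]\ge\frac{k}{8\Lambda^2\mu_X^2}.$$
Together with (10) and (12), this shows that the left side of (8) is $\gtrsim(1-p)\lambda_X/(\mu_X^2D^2)$, as required. ∎

## C Proof of Proposition 4.7

The assumption gives $N\ge4m$ and $\theta\ge1/N$. Hence $1/\lambda_X\le\theta$ for every dense $X\in\mathcal L$, including the empty set.

Let $t$ be a uniform tuple of $R$, put $R^-=R\setminus\{t\}$, and write $n_X=n_X(t)$. Call a random variable *stable* if its $L^2$ distance from some deterministic number is $O(\sqrt\theta)$. For $X\in\mathcal L$,
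$$\mathbb E\log^2\frac{n_X}{\mu_X}\lesssim\theta,\qquad\Pr[n_X\ge2]\lesssim\theta\ \ (X\text{ sparse}),\qquad\mathbb E\frac1{n_X}\le\theta\ \ (X\text{ dense}).\tag{13}$$
The first bound follows from $u^2\le\Phi(u)$ and Proposition 4.5 with $b=k=1$, and it implies the second. The third holds because $\mathbb E[1/n_X\mid R]=|R[X]|/N\le1/\lambda_X$.

**Step 1: The entropies.** Let $\omega(1)=0$ and $\omega(n)=(n-1)\log\frac n{n-1}$ for $n\ge2$, so that $1-1/n\le\omega(n)\le1$. Substituting into the definition of entropy gives
$$(N-1)\big(H_R(X)-H_{R^-}(X)\big)=\omega(N)+\mathbb E\Big[\log\frac{n_X}{\mu_X}\,\Big|\,R\Big]-\log\frac{n_X}{\mu_X}-\omega(n_X).$$
By (13), this variable is stable. Indeed, in $L^2$ the two logarithmic terms are $O(\sqrt\theta)$, and $\omega(n_X)$ is within $O(\sqrt\theta)$ of $0$ if $X$ is sparse and of $1$ if $X$ is dense.

**Step 2: The lost tuples under $Q$.** Let $A_i=\{x\in\hat R:x[\Omega_i]=t[\Omega_i]\}$. Deleting $t$ removes from the join exactly the set
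$$L_t=\bigcup_{i:\,n_{\Omega_i}=1}A_i.$$
Each set in this union has $Q$-measure $1/N$, so $NQ(L_t)\le m$.

Consider the forest formed by the sparse bags and the edges with sparse separators. Let $r\le m$ be its number of components. By (13), outside an event of probability $O(\theta)$, we have $n_X=1$ for exactly the sparse members of $\mathcal L$. Suppose this holds.

If bags $i$ and $j$ are joined by an edge with a sparse separator, then $A_i=A_j$, because $t$ is the only tuple of $R$ with its value on that separator.

If sparse bags $i$ and $j$ lie in different components, let $\Delta$ be the first dense separator on the tree path from $i$ to $j$. By the previous paragraph, every $x\in A_i$ satisfies $x[\Delta]=t[\Delta]$. Conditional independence across this edge gives
$$Q(A_i\cap A_j)\le\frac{Q(A_i)Q(A_j)}{n_\Delta/N}=\frac1{Nn_\Delta}.$$
By Bonferroni's inequalities,
$$0\le r-NQ(L_t)\le m^2\sum_{X\in\mathcal L\text{ dense}}\frac1{n_X}.$$
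Using (13), and including the exceptional event, we conclude that $\mathbb E(NQ(L_t)-r)^2\lesssim\theta$.

**Step 3: The lost tuples under $U$.** By the Cauchy–Schwarz inequality,
$$(U(L_t)-Q(L_t))^2\le\frac mN\sum_{x\in L_t}\frac{(U(x)-Q(x))^2}{Q(x)}.$$
Each $x\in\hat R$ lies in $L_t$ for at most $m$ tuples $t$. Averaging over $t$, and then using (4) and Proposition 4.5, gives
$$N^2\,\mathbb E(U(L_t)-Q(L_t))^2\le m^2\,\mathbb E\chi^2\lesssim\theta.$$
Hence $u=U(L_t)$ satisfies $\mathbb E(u-r/N)^2\lesssim\theta/N^2$.

Deleting $t$ changes $\log|\hat R|$ by $\log(1-u)$. Since $r/N\le\frac14$, considering $u\le\frac12$ and $u>\frac12$ separately shows that
$$\min\{1,|\log(1-u)-\log(1-r/N)|\}\le4|u-r/N|.$$

**Step 4: The variance.** By (3) and Steps 1 and 3, there is a deterministic number $a$ with
$$\mathbb E\min\{1,(\Gamma(R)-\Gamma(R^-)-a)^2\}\lesssim\theta/N^2.$$
Apply Lemma E.3 with $f=\bar\Gamma$, and with $g(R^-)$ equal to $\Gamma(R^-)+a$ truncated to $[0,1]$. Since $(D-N+1)/D\le2(1-p)$, we obtain $\operatorname{Var}\bar\Gamma\lesssim(1-p)\theta/N=\gamma/N$. ∎

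## D Proof of Proposition 5.1

Let $K_X=\log d_X-H(X)\ge0$ and $K=\sum_{i=1}^m(K_{\Omega_i}-K_{\Delta_i})$. Since $\prod_id_{\Omega_i}/d_{\Delta_i}=D$, equation (3) gives
$$0\le\Gamma=K-\log(D/|\hat R|)\le K.\tag{14}$$

**(a)** Conditional entropy is concave, so $K$ is a convex function of the empirical distribution. We use the vector form of Hoeffding's comparison [6, 7], which follows from a coupling. Draw $N$ independent uniform tuples, and extend their set of distinct values uniformly to an $N$-element set $R$. Then $R$ is uniform. By symmetry, the conditional mean, given $R$, of the empirical distribution of the draws is uniform on $R$. Jensen's inequality therefore allows us to bound $\mathbb Ee^{NK/2}$ under independent sampling.

For independent tuples, reveal the columns in $\Omega_i\setminus\Delta_i$ for $i=1,\dots,m$ in turn. At stage $i$, the new entries are independent and uniform on $d_{\Omega_i}/d_{\Delta_i}$ values. Group the rows by their known $\Delta_i$-value. Then $N(K_{\Omega_i}-K_{\Delta_i})$ is the sum, over at most $d_{\Delta_i}$ groups, of the group size times the divergence of its new entries from uniform.

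By Lemma E.4 with $s=\frac12$, stage $i$ contributes a conditional factor of at most $2^{d_{\Omega_i}-d_{\Delta_i}}$. Thus $\mathbb Ee^{N\Gamma/2}\le2^\kappa$, and Markov's inequality proves (a).

**(b)** Put $\eta=(1-p)\theta^{3/2}$. For nonempty $X\in\mathcal L$, let $w_y=n_y/\lambda_X$, with $n_y$ as in Appendix A. Then $K_X$ is the average of $w_y\log w_y$ over $y$. The hypergeometric variance formula and (7) with $s=\lambda_X^{-1/2}$ give
$$\mathbb E(w_y-1)^2=\frac{d_X-1}N\cdot\frac{D-N}{D-1},\qquad\mathbb E|w_y-1|^3\lesssim\eta.$$
Uniformly for $w\ge0$, we have $w\log w=(w-1)+\frac12(w-1)^2+O(|w-1|^3)$. Hence
$$\mathbb EK=\frac\kappa{2N}\cdot\frac{D-N}{D-1}+O(\eta).$$

It remains to bound the logarithm in (14). Let $v=1-|\hat R|/D$. A tuple is missing from $\hat R$ only if one of its bag values has $w_y=0$. The third moment bound therefore gives $\mathbb Ev\lesssim\eta$. Also $K\le\sum_iK_{\Omega_i}$, and $K_X$ is at most the average of $(w_y-1)^2$, so $\mathbb EK^{3/2}\lesssim\eta$.

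If $v\le\frac12$, then $-\log(1-v)\le2v$. Otherwise (14) gives $\log2\le-\log(1-v)\le K$, and so $-\log(1-v)\le2K^{3/2}$. Therefore $\mathbb E\log(D/|\hat R|)\lesssim\eta$.

Finally, $\kappa\ge\frac12\max_id_{\Omega_i}=N\theta/2$, so the error $O(\eta)$ is a relative error of $O(\sqrt\theta)$. ∎

## E Auxiliary Results

**Lemma E.1** ([7, Thm. 4]). *The expectation of a continuous convex function of a sum of draws without replacement from a finite real population is at most its expectation for the same number of draws with replacement.*

**Lemma E.2** (Negative association [8]). *Let $n_1,\dots,n_l$ count the elements of a uniform $N$-subset in disjoint fixed sets. If $g_1,\dots,g_l\ge0$ are all nondecreasing or all nonincreasing, then $\mathbb E\prod_ig_i(n_i)\le\prod_i\mathbb Eg_i(n_i)$.*

The next lemma is the analogue of the Efron–Stein inequality [5] for random subsets.

**Lemma E.3.** *Let $R$ be a uniform $N$-subset of a $D$-element set, where $0<N<D$, and obtain $R^-$ by deleting a uniform element. For all real functions $f$ and $g$,*
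$$\operatorname{Var}f(R)\le\frac{N(D-N+1)}D\,\mathbb E\big(f(R)-g(R^-)\big)^2.$$

*Proof.* The chain that exchanges a uniform element of $R$ with a uniform element outside $R$ has spectral gap $D/(N(D-N))$ [4]. Resampling $R$ given $R^-$ performs such an exchange with probability $(D-N)/(D-N+1)$, and otherwise does nothing. Its spectral gap is therefore $D/(N(D-N+1))$. Its Dirichlet form is $\mathbb E\operatorname{Var}(f(R)\mid R^-)$, which is at most $\mathbb E(f(R)-g(R^-))^2$. ∎

**Lemma E.4** ([2, Thm. I.3]). *Let $\hat P$ be the empirical distribution of $n$ independent samples from a distribution $P$ on $k$ values. For $0\le s<1$,*
$$\mathbb E\exp\big(sn\,D_{KL}(\hat P\|P)\big)\le(1-s)^{-(k-1)}.$$
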